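# A Short Proof of the √M Guarantee for Scheduling Stochastic Real-Time Jobs in Unreliable Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master runs $N$ applications on $M$ specialized, unreliable workers. Jobs arrive i.i.d. over frames and expire after one frame, and their tasks succeed independently with known probabilities. Hsu, Huang, and Shieh showed that a greedy scheduling algorithm delivers a $1/\sqrt M$ fraction of every strictly feasible requirement on the job completion rates. Their proof combines a charging argument with three results from queueing theory. In this paper, we give a short, self-contained proof that needs no stationary scheduling algorithm, no strict feasibility, and no stability theorem. For every feasible requirement $\mathbf r$, it shows that the greedy algorithm with input $\mathbf r/\sqrt M$ completes, in expectation, at least $Tr_i/\sqrt M-\sqrt{NT}$ jobs of application $i$ in the first $T$ frames. The same argument proves that the exact maximum-weight algorithm is feasibility-optimal.

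## I. Introduction

Distributed computing systems such as MapReduce [1] split a job into tasks that run in parallel. When the workers are specialized, a job needs a particular *set* of them, much as a coflow [2] needs a particular set of network resources. A real-time job is useful only if all of those workers finish before its deadline. Jobs therefore compete for overlapping sets of workers, and even a scheduled job can be lost.

Hsu, Huang, and Shieh [3] studied this problem for $M$ workers, i.i.d. job arrivals, one-frame deadlines, and independent task completions with known probabilities. They showed that a maximum-weight algorithm fulfills every strictly feasible requirement, but has to solve an NP-hard problem in each frame. Their main theorem [3, Theorem 14] says that a greedy algorithm fulfills every such requirement once it is divided by $\sqrt M$. The proof first bounds the loss in one frame by a charging argument. It then imports three results from [4], [5]: the existence of a suitable stationary algorithm, a Lyapunov stability theorem, and a passage from stability to service rates.

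This route is the usual one for maximum-weight scheduling, which goes back to [6]. See [7] for the principle that approximate weights give a scaled region, and [8] for traffic with deadlines. We know of no other published proof of the theorem of [3], but two earlier works are close to ours. Lehmann, O'Callaghan, and Shoham [9, Theorem 3] proved the one-frame $\sqrt M$ bound for the same greedy rule in combinatorial auctions, improving on [10]. Our one-frame proof is a condensed form of their sum-of-squares argument. Neely [4], [11] avoids strict feasibility by showing only that the queues grow sublinearly. We use that idea too, but his analysis still characterizes feasibility through stationary randomized algorithms. We instead test one linear inequality in the direction of the current queue vector. That viewpoint is Blackwell's [12]. It was applied to deadline traffic in [13] and connected to maximum-weight scheduling in [14].

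In this paper, we reduce the proof of the theorem to three elementary steps.

1. For any fixed nonnegative weights, a feasible requirement is worth at most the expected best weight of a single frame.
2. The greedy decision collects a $1/\sqrt M$ fraction of that best weight, by one Cauchy–Schwarz inequality.
3. Hence the expected squared norm of the $N$ virtual queues grows by at most $N$ per frame.

Our contribution is this shorter route, rather than a new algorithm or ratio. The proof invokes no result from the literature. In the model of [3], it also covers feasible requirements on the boundary and gives a bound for every finite horizon.

## II. System overview

### A. Network model

We use the model of [3], writing jobs as sets instead of indicator vectors. There are applications $A_1,\dots,A_N$ and workers $1,\dots,M$. In frame $t=1,2,\dots$, application $A_i$ presents a job $S_i(t)\subseteq\{1,\dots,M\}$, which has one task for each worker in that set. The empty set stands for no job. We call $\mathbf S(t)=(S_1(t),\dots,S_N(t))$ the *state*, and everything that happened before frame $t$ the *history*.

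A worker takes at most one task per frame. A *decision* is therefore a set of indices whose jobs are nonempty and pairwise disjoint. A scheduling algorithm $\pi$ chooses a decision $D(t)$ from the history and the state, possibly at random. Worker $j$ finishes a task of $A_i$ within the frame with probability $P_{i,j}$. A job counts as completed if all of its tasks finish in that frame, and it is discarded otherwise.

The probabilistic assumptions of [3] enter only through the following two properties.

- **(A1)** The state $\mathbf S(t)$ is independent of the history, and its distribution does not depend on $t$.
- **(A2)** Given the history, the state, and the decision, each job $i\in D(t)$ is completed with probability $\prod_{j\in S_i(t)}P_{i,j}$.

The jobs within one frame may be arbitrarily correlated.

### B. Problem formulation

Let $e_i(t;\pi)$ be $1$ if a job of $A_i$ is completed in frame $t$ under $\pi$, and $0$ otherwise. Write $\mathbf e(t;\pi)$ for the vector of these indicators. The completion rate of $A_i$ is

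$$
\mathscr N_i(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T E[e_i(t;\pi)].
$$

A *requirement* is a vector $\mathbf r\in[0,\infty)^N$. The algorithm $\pi$ *fulfills* it if $\mathscr N_i(\pi)\ge r_i$ for every $i$.

**Definition 1.** The **maximum feasibility region** $\mathbf R_{\max}$ is the set of requirements that some scheduling algorithm fulfills. A requirement $\mathbf r$ is **interior**, or strictly feasible, if $(r_1+\epsilon,\dots,r_N+\epsilon)\in\mathbf R_{\max}$ for some $\epsilon>0$.

Every interior requirement belongs to $\mathbf R_{\max}$. The algorithms below take the requirement that they are to fulfill as an input.

**Definition 2.** An algorithm is **$p$-approximate to $\mathbf R_{\max}$** if, for every interior $\mathbf r$, it fulfills $\mathbf r/p$ when given that input. For $p=1$, it is called **feasibility-optimal**.

Our goal is to prove that the greedy algorithm of [3] is $\sqrt M$-approximate to $\mathbf R_{\max}$.

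## III. Scheduling algorithm analysis

Section III-A shows that a guarantee for each frame gives a guarantee for the completion rates. Sections III-B and III-C apply this to the two algorithms of [3]. Throughout, $\|\cdot\|$ is the Euclidean norm.

### A. Virtual queueing network

An algorithm with input $\mathbf r'$ keeps a virtual queue for each application. Queue $i$ receives $r_i'$ at the start of a frame and releases up to one unit when a job of $A_i$ is completed. Let $\mathbf Q(t)$ and $\mathbf X(t)$ be the queue vectors just before and just after the arrival in frame $t$. Thus $\mathbf Q(1)=\mathbf 0$ and

$$
\mathbf X(t)=\mathbf Q(t)+\mathbf r',\qquad
Q_i(t+1)=\max\{X_i(t)-e_i(t;\pi),\,0\}. \tag{1}
$$

For a vector $\mathbf q\ge\mathbf 0$ and a state $\mathbf S$, the *$\mathbf q$-weight* of a decision $D$ is

$$
\sum_{i\in D}q_i\prod_{j\in S_i}P_{i,j}. \tag{2}
$$

Let $OPT(\mathbf q,\mathbf S)$ be the largest $\mathbf q$-weight of a decision, and put

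$$
h(\mathbf q)=E[OPT(\mathbf q,\mathbf S(t))].
$$

By (A1), the function $h$ does not depend on $t$. The next proposition is all that we need to know about feasibility.

**Proposition 3.** *If $\mathbf r\in\mathbf R_{\max}$, then $\mathbf q\cdot\mathbf r\le h(\mathbf q)$ for every $\mathbf q\ge\mathbf 0$.*

*Proof.* Let $\pi$ fulfill $\mathbf r$. By (A2), $E[\mathbf q\cdot\mathbf e(t;\pi)]$ is the expected $\mathbf q$-weight of $D(t)$, so it is at most $h(\mathbf q)$. A sum of lower limits is at most the lower limit of the sum. Hence

$$
\mathbf q\cdot\mathbf r\le\sum_{i=1}^N q_i\mathscr N_i(\pi)
\le\liminf_{T\to\infty}\frac1T\sum_{t=1}^TE[\mathbf q\cdot\mathbf e(t;\pi)]\le h(\mathbf q).\qquad\blacksquare
$$

The conclusion is deterministic, holds for every $\mathbf q$, and no longer mentions $\pi$. We may therefore substitute for $\mathbf q$ the random queue vector of a *different* algorithm. This is why no stationary algorithm is needed for comparison.

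**Lemma 4.** *Assume (A1) and (A2). Let $\mathbf r\in\mathbf R_{\max}$ and $p\ge1$, and run the queues with $\mathbf r'=\mathbf r/p$. Suppose that in every frame $t$, algorithm $\pi$ chooses a decision of $\mathbf X(t)$-weight at least $OPT(\mathbf X(t),\mathbf S(t))/p$. Then, for all $i$ and $T$,*

$$
\sum_{t=1}^TE[e_i(t;\pi)]\ \ge\ \frac{Tr_i}{p}-\sqrt{NT}. \tag{3}
$$

*In particular, $\pi$ fulfills $\mathbf r/p$.*

*Proof.* See Appendix A. $\blacksquare$

### B. Feasibility-optimal scheduling algorithm

The first algorithm of [3] maximizes the weight exactly.

> **Algorithm 1** (input $\mathbf r'$). In each frame $t$, perform a decision of largest $\mathbf X(t)$-weight, and update the queues by Eq. (1).

The following theorem contains [3, Theorem 7].

**Theorem 5.** *Under (A1) and (A2), Alg. 1 fulfills every input $\mathbf r\in\mathbf R_{\max}$. In particular, it is feasibility-optimal.*

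*Proof.* Apply Lemma 4 with $p=1$. $\blacksquare$

### C. Tractable approximate scheduling algorithm

The second algorithm of [3] replaces the maximization with one greedy pass.

> **Algorithm 2** (input $\mathbf r'$). In each frame $t$:
>
> 1. Give each nonempty job the value $V_i=X_i(t)\prod_{j\in S_i(t)}P_{i,j}$ and the score $a_i=V_i/\sqrt{|S_i(t)|}$.
> 2. Scan these jobs in nonincreasing order of score, breaking ties arbitrarily. Accept a job if it is disjoint from all jobs accepted so far.
> 3. Perform the accepted jobs, and update the queues by Eq. (1).

The next bound is due to [9] and also appears as [3, Lemma 12].

**Lemma 6.** *In every frame $t$, the decision of Alg. 2 has $\mathbf X(t)$-weight at least $OPT(\mathbf X(t),\mathbf S(t))/\sqrt M$.*

*Proof.* We label each busy worker with the score of the job that occupies it. See Appendix B. $\blacksquare$

**Example 7.** Let $M=4$, and let the jobs $\{1,2\}$, $\{1,3\}$, and $\{2,4\}$ each have value $1$. If the tie favors $\{1,2\}$, then Alg. 2 accepts only that job. Workers $1$ and $2$ receive the label $1/\sqrt2$, and each rejected job contains one of them. The two rejected jobs form a decision of weight $2=\sqrt M$, so Lemma 6 holds with equality.

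We now obtain the main theorem, whose last sentence is [3, Theorem 14].

**Theorem 8.** *Assume (A1) and (A2), and let $\mathbf r\in\mathbf R_{\max}$. With input $\mathbf r/\sqrt M$, Alg. 2 satisfies*

$$
\frac1T\sum_{t=1}^TE[e_i(t;\text{Alg. 2})]\ \ge\ \frac{r_i}{\sqrt M}-\sqrt{\frac NT}
$$

*for all $i$ and $T$, and hence fulfills $\mathbf r/\sqrt M$. In particular, Alg. 2 is $\sqrt M$-approximate to $\mathbf R_{\max}$.*

*Proof.* By Lemma 6, Lemma 4 applies with $p=\sqrt M$. $\blacksquare$

The theorem does not depend on the following remarks. They show that the related conclusions of [3] are retained.

**Remark 9 (Stability).** Suppose that $\mathbf r$ is interior with slack $\epsilon$. Applying Proposition 3 to $(r_1+\epsilon,\dots,r_N+\epsilon)$ adds $(\epsilon/p)\sum_iE[X_i(t)]$ to the right end of Eq. (4) in Appendix A. Since $\mathbf X(t)\ge\mathbf Q(t)$, the summation in that appendix then gives

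$$
\frac1T\sum_{t=1}^T\sum_{i=1}^NE[Q_i(t)]\le\frac{pN}{2\epsilon}.
$$

Thus the queues are stable in the sense of [3, Definition 4].

**Remark 10 (Variants).** Our weights $\mathbf X(t)$ follow the pseudocode and examples of [3], while the queue recursion stated there is for $\mathbf Q(t)$. The results also hold if the algorithms use $\mathbf Q(t)$ as weights. In that case Eq. (4) holds with $\mathbf Q(t)$ in place of $\mathbf X$. Because $r_i',e_i\in[0,1]$, we can replace Eq. (5) with

$$
\|\mathbf Q(t+1)\|^2-\|\mathbf Q(t)\|^2\le N+2\,\mathbf Q(t)\cdot(\mathbf r'-\mathbf e).
$$

For the i.i.d. time-varying workloads of [3, Remark 15], include the workloads in the state and let $P_{i,j}$ depend on them. The proofs are unchanged.

## IV. Comparison with earlier proofs

The table lists the ingredients of the proof in [3] and what replaces each of them.

| Ingredient in [3] | Justification in [3] | Replacement |
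|---|---|---|
| A stationary algorithm fulfilling the requirement with slack (Lemma 16) | Referred to [4, Appendix 4.A] | The averaging in Proposition 3 |
| Negative drift implies stability (Lemma 17) | Cited from [4, Theorem 4.1] | Summing Eq. (5) |
| Stability implies a sufficient service rate (Proposition 5) | Cited from [5, Lemma 3.6] | Summing Eq. (1) |
| The one-frame ratio (Lemma 12) | A charging set for each accepted job, three properties of these sets, and a covering argument | One vector of worker labels |

The shortest alternative that we can assemble from earlier work combines [9, Theorem 3] with the analysis in [11, Section II], adapted to approximate weights. That analysis introduces the set of expected service vectors of randomized one-frame rules, together with its convexity and closure. It quotes from [4] that feasibility can be decided within that closure. It then compares the drift with that of an auxiliary randomized algorithm and passes to a limit. Proposition 3 replaces all of these steps, and this is the main saving.

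The saving over [9] is smaller. The worker labels make it unnecessary to delete the jobs common to the two decisions, or to count how many jobs each accepted job blocks.

## V. Concluding remarks

We gave an elementary proof of both scheduling guarantees of [3], valid for every feasible requirement and with an explicit finite-horizon error. The proof of Lemma 4 uses feasibility only through Proposition 3. Consequently, Alg. 1 fulfills every requirement that satisfies those inequalities, and

$$
\mathbf R_{\max}=\{\mathbf r\ge\mathbf 0:\ \mathbf q\cdot\mathbf r\le h(\mathbf q)\text{ for all }\mathbf q\ge\mathbf 0\}.
$$

Descriptions of this kind are familiar for capacity regions. Here the description, and with it the convexity and closedness of the region, comes out of the analysis instead of preceding it.

## Appendix A: Proof of Lemma 4

All expectations below are finite because $0\le X_i(t)\le tr_i'$. Fix a frame $t$, and write $\mathbf X=\mathbf X(t)$ and $\mathbf e=\mathbf e(t;\pi)$. The history determines $\mathbf X$, so

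$$
E[\mathbf X\cdot\mathbf e]
\overset{(a)}{\ge}\frac1pE[OPT(\mathbf X,\mathbf S(t))]
\overset{(b)}{=}\frac1pE[h(\mathbf X)]
\overset{(c)}{\ge}E[\mathbf X\cdot\mathbf r'], \tag{4}
$$

where (a) uses (A2) and the hypothesis on $\pi$; (b) uses (A1); and (c) is Proposition 3 at each value of $\mathbf X$.

By Eq. (1),

$$
\begin{aligned}
\|\mathbf Q(t+1)\|^2&\le\|\mathbf X-\mathbf e\|^2\le\|\mathbf X\|^2-2\,\mathbf X\cdot\mathbf e+N,\\
\|\mathbf Q(t)\|^2&=\|\mathbf X-\mathbf r'\|^2\ge\|\mathbf X\|^2-2\,\mathbf X\cdot\mathbf r'.
\end{aligned}
$$

Subtracting gives

$$
\|\mathbf Q(t+1)\|^2-\|\mathbf Q(t)\|^2\le N+2\,\mathbf X\cdot(\mathbf r'-\mathbf e). \tag{5}
$$

By Eq. (4), the right side has expectation at most $N$. Summing over $t=1,\dots,T$ and using $\mathbf Q(1)=\mathbf 0$, we get $E[\|\mathbf Q(T+1)\|^2]\le NT$.

Eq. (1) also gives $r_i'-e_i(t;\pi)\le Q_i(t+1)-Q_i(t)$. Summing again,

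$$
Tr_i'-\sum_{t=1}^TE[e_i(t;\pi)]\le E[Q_i(T+1)]\le\sqrt{E[Q_i(T+1)^2]}\le\sqrt{NT}.
$$

This is Eq. (3). Dividing by $T$ and letting $T\to\infty$ gives $\mathscr N_i(\pi)\ge r_i/p$. $\blacksquare$

## Appendix B: Proof of Lemma 6

Fix a frame, omit $t$, and let $G$ be the decision of Alg. 2. Give worker $j$ the label $y_j=a_i$ if $j\in S_i$ for some $i\in G$, and $y_j=0$ otherwise. The accepted jobs are disjoint, so the labels are well defined and

$$
\|\mathbf y\|^2=\sum_{i\in G}|S_i|\,a_i^2=\sum_{i\in G}V_i^2\le\Big(\sum_{i\in G}V_i\Big)^2. \tag{6}
$$

Every nonempty job $S_k$ contains a worker $j(k)$ with $y_{j(k)}\ge a_k$. If the job was accepted, any of its workers will do. If it was rejected, one of its workers was held by an earlier job, whose score is at least $a_k$.

Hence, for every decision $D$,

$$
\sum_{k\in D}V_k
\le\sum_{k\in D}\sqrt{|S_k|}\;y_{j(k)}
\overset{(a)}{\le}\sqrt{\sum_{k\in D}|S_k|}\,\sqrt{\sum_{k\in D}y_{j(k)}^2}
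\overset{(b)}{\le}\sqrt M\,\|\mathbf y\|
\overset{(c)}{\le}\sqrt M\sum_{i\in G}V_i,
$$

where (a) is the Cauchy–Schwarz inequality; (b) holds because the jobs in $D$ are disjoint, so their sizes sum to at most $M$ and the workers $j(k)$ are distinct; and (c) is Eq. (6). Maximizing over $D$ proves the lemma. $\blacksquare$
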